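# On what eigenvector overlaps reveal about the true matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number of $N\times N$ matrices, with bounded norms and condition numbers, are observed through independent Gaussian noises. The noise is either Wishart, with $q=N/T$, or GOE, with $q=\sigma^2$. We ask when two such families can be told apart up to a common rotation. For a pair of matrices, this is the question of what the sample eigenvalues and eigenvector overlaps reveal. For $q$ above a constant and $N$ large, we find the critical noise level within a constant factor, with no assumption on the eigenvectors. It is given by an explicit formula in the traces of products of the true matrices. In the same regime, one estimator is optimal for all rotation invariant quantities at once, up to constant factors in noise level and accuracy. We also show that the law of the squared overlaps between the *true* eigenvectors has minimax Wasserstein error of order $\log(2+q)/\log N$, for $q\le N$ bounded away from zero. Finally, we characterize the Lipschitz invariants that can be estimated from $N^{1-\delta}$ observations.

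## I. Introduction

When the dimension $N$ of a covariance matrix is comparable to the sample size $T$, the matrix cannot be estimated consistently. Random matrix theory shows that much can still be recovered, including its spectrum [2] and the mean overlaps between its eigenvectors and the sample ones [3]. Bun, Bouchaud and Potters [1] extended this program to two samples. They computed the mean squared overlaps between the eigenvectors of two noisy copies of the same matrix $C$, and used them to examine whether the eigenvectors of financial correlations are stable in time. For the largest eigenvalues, the data departed from their prediction.

This raises the inverse problem. If the two periods have different true matrices $C$ and $\tilde C$, what can be learned about the relative position of their eigenvectors? That position involves of order $N^2$ parameters. The mean squared overlap is only one of the statistics that can be built from the observed overlap matrix, so an answer must account for all the others.

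We give such an answer for Gaussian data and sufficiently strong noise. Up to constant factors in the sample size, the data determine the trace of each product of $j$ true matrices to precision $(N/T)^{j/2}$, and nothing more. The main difficulty is the "nothing more". It is a total variation bound, valid at finite $N$, for two arbitrary well-conditioned families of non-commuting matrices.

The closest earlier work is that of Kong and Valiant [4], who estimated the spectral moments of one covariance matrix by cycle statistics. We use their statistics, with a variance bound that is exponential in the degree. Impossibility results are known against a white or GOE reference [5–9], and traces of products have been used to test for common eigenvectors [10]. The principle that low degree invariants govern inference under a group action is established in fixed dimension [11]. Its analogue for discrete distributions, including a universal tester, is due to P. Valiant [12]. We know of no earlier version for arbitrary matrices with constants independent of $N$.

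The proofs use loop equations. Their application to orthogonal integrals at small coupling goes back to Collins, Guionnet and Maurel-Segala [13]. The weighted contraction on products of loops follows Chatterjee [14], and a truncation at finite $N$ appears in [15]. Here we derive loop equations for data conditioned on their Gram matrix, and grade them so as to compare two different populations.

## II. Theoretical results

### A. Threshold formula

Fix $k\ge1$ and $\kappa>1$. Let $\mathcal M$ be the set of tuples $\mathbf C=(C_1,\dots,C_k)$ of real symmetric $N\times N$ matrices with $\kappa^{-1}I\le C_a\le I$. We consider the two noise models of [1].

* **Multiplicative noise.** We observe an $N\times kT$ matrix $X=(X_1,\dots,X_k)$ with independent centered Gaussian columns. The $T$ columns of $X_a$ have covariance $C_a$. We set $S_a=X_aX_a^\top/T$ and $q=N/T$.
* **Additive noise.** We observe $S_a=C_a+\sigma W_a$, where the $W_a$ are independent GOE matrices with density proportional to $e^{-N\operatorname{Tr}W^2/4}$. We set $q=\sigma^2$.

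Let $O$ be an unobserved Haar orthogonal matrix. We write $d=d_q(\mathbf C,\mathbf C')$ for the total variation distance between the laws of the data under $O\mathbf CO^\top$ and under $O\mathbf C'O^\top$. Thus $1-d$ is the least sum of error probabilities for deciding between the two tuples up to rotation.

The likelihood ratio depends only on $(S_a)$ modulo a common rotation. For $k=2$, therefore, $d$ measures the information in the two sample spectra and the full matrix of signed overlaps.

For a nonempty word $w=a_1\cdots a_j$ in $\{1,\dots,k\}$, let $|w|=j$ and $C_w=C_{a_1}\cdots C_{a_j}$. Define

$$
\Delta_w=\operatorname{Tr}C_w-\operatorname{Tr}C'_w,\qquad
\|\Delta\|_\rho=\sup_w\rho^{|w|}|\Delta_w|,\qquad
\Lambda=\sup_w|\Delta_w|^{1/|w|}. \tag{1}
$$

The traces are not normalized, and $|\Delta_w|\le2N$.

**Theorem 1.** *There is a constant $A=A(k,\kappa)\ge2$ such that, in both models, the following holds for all $N$ and all $\mathbf C,\mathbf C'\in\mathcal M$.*

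*(a) If $q\ge1$, then $d\ge1-512\,q/\Lambda^2$.*

*(b) If $q\ge A^2$, then*

$$
d\le\|\Delta\|_{A/\sqrt q}+AN^{-1/5},\qquad\text{and hence}\qquad d\le\frac{A\Lambda}{\sqrt q}+AN^{-1/5}. \tag{2}
$$

*For additive noise it suffices that all the true matrices are symmetric with norm at most one.*

The second bound in (2) follows from the first because $\|\Delta\|_\rho\le\rho\Lambda$ whenever $\rho\Lambda\le1$. In the range $q\ge A^2$, the transition therefore occurs at $q\asymp\Lambda^2$. For sample covariance matrices this reads

$$
T\asymp N\,\inf_w\big|\operatorname{Tr}C_w-\operatorname{Tr}C'_w\big|^{-2/|w|}.
$$

For smaller $q$, we obtain a bound of the same kind when the matrices are close to the identity.

**Theorem 2.** *Fix $q_0>0$. There is $A_0=A_0(k,q_0)$ with the following property. Let $0\le B_a,B'_a\le I$ and $0<\alpha\le1/A_0$. Put $C_a=(I+\alpha B_a)^{-1}$ for multiplicative noise and $C_a=I-\alpha B_a$ for additive noise, and define $C'_a$ likewise. Then for all $q\ge q_0$,*

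$$
d\le\|\Delta^B\|_{A_0\alpha}+A_0N^{-1/5},\qquad \Delta^B_w=\operatorname{Tr}B_w-\operatorname{Tr}B'_w .
$$

Below, $K$ and $c$ are positive constants that depend only on $k,\kappa,q_0$ and may change from line to line. Primes refer to the second tuple. We often use $K\|\Delta\|_\rho\le\|\Delta\|_{K\rho}$ for $K\ge1$.

### B. Two reductions

Part (a) rests on the following estimate, proved in Appendix A.

**Lemma 1.** *If $q\ge1$ and $(512q)^{|w|/2}\le2N$, then $\operatorname{Tr}C_w$ has a rotation invariant unbiased estimator $\hat t_w$ with variance at most $(64q)^{|w|}$.*

To deduce (a), we may assume $\Lambda^2\ge512q$. Since $|\Delta_w|\le 2N$, the supremum defining $\Lambda$ is attained at some word $w$, and this word satisfies the hypothesis of the lemma. Compare $\hat t_w$ with the midpoint of its two possible means. By Chebyshev's inequality, each error probability is at most $4(64q/\Lambda^2)^{|w|}\le256q/\Lambda^2$. This proves (a).

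For the upper bounds, let $\varphi,\varphi'$ be the Gaussian densities of the data, with covariances at most $v^2I$. Let $\bar\varphi,\bar\varphi'$ be their averages over rotations, and put $f=\log(\bar\varphi/\bar\varphi')$. The Gaussian $L^1$ Poincaré inequality [16] states that

$$
\mathbb E'|u-\mathbb E'u|\le\sqrt{\pi/2}\;v\,\mathbb E'|\nabla u| .
$$

Take $u=e^f$. Since $f$ and $|\nabla f|$ are rotation invariant, we have $\mathbb E'u=1$, $\mathbb E'|u-1|=2d$ and $\mathbb E'|\nabla u|=\mathbb E|\nabla f|$. Hence

$$
d\le v\,\mathbb E|\nabla f|. \tag{3}
$$

It remains to bound this gradient.

### C. Multiplicative noise

Halving all covariances leaves $d$ unchanged and does not increase any $|\Delta_w|$. We may thus assume $2bI\le C_a,C'_a\le I/2$, with $b=1/(4\kappa)$.

Put $n=kT$, which is smaller than $N$ when $A$ is large. Let $\Pi_a$ be the $n\times n$ projector onto the columns of sample $a$. We write $\operatorname{tr}=n^{-1}\operatorname{Tr}$ and $\tau_w=N^{-1}\operatorname{Tr}C_w$, and set

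$$
G=\frac{X^\top X}N,\qquad E=G-\sum_a\tau_a\Pi_a,\qquad Q_w=\frac{X^\top C_wX}N,\qquad R_a=Q_a^{-1}.
$$

The density $p$ of $G$ is a constant times $(\det G)^{(N-n-1)/2}\bar\varphi$, so $f=\log(p/p')$. Conditional expectations given $G$ have the continuous version

$$
\langle F\rangle=\bar\varphi(X)^{-1}\int F(OX)\,\varphi(OX)\,dO .
$$

For a smooth $n\times n$ matrix function $\Psi$ of the full rank matrix $X$, and a word $v$, define

$$
\mathcal J_v(\Psi)=\frac1{nN}\sum_{i,r,t}(C_vX)_{ir}\,\frac{\partial\Psi_{rt}}{\partial X_{it}} .
$$

**Lemma 2.** *For every $G>0$, every word $w$, every such $\Psi$ and every constant symmetric matrix $H$,*

$$
\langle\operatorname{tr}Q_w\Psi\rangle=\sum_a\Big\langle\tau_{aw}\operatorname{tr}\Pi_a\Psi+\operatorname{tr}\Pi_aER_aQ_{aw}\Psi+\mathcal J_{aw}(\Psi\Pi_a)-\mathcal J_a(R_aQ_{aw}\Psi\Pi_a)\Big\rangle, \tag{4}
$$

$$
\frac2{nN}\,\partial_H\log p=\sum_a\Big\langle-\operatorname{tr}\Pi_aER_aH+\mathcal J_a(R_aH\Pi_a)\Big\rangle. \tag{5}
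$$

Appendix B proves these identities and the following two rules. By the Leibniz rule, $\mathcal J_v(\Psi)$ is a sum over the occurrences of matrices $Q_u$ in $\Psi$. Let $\bar v$ denote the reversed word. An occurrence of the form $\Psi=\Psi_1Q_u\Psi_2$ contributes

$$
\frac nN\operatorname{tr}(\Psi_1Q_{uv})\operatorname{tr}\Psi_2+\frac1N\operatorname{tr}(\Psi_1^\top Q_{\bar vu}\Psi_2). \tag{6}
$$

An occurrence of the form $\Psi=\Psi_1\operatorname{tr}(Q_u\Psi_2)$ contributes

$$
\frac1{nN}\Big[\operatorname{tr}(\Psi_1^\top Q_{\bar vu}\Psi_2)+\operatorname{tr}(\Psi_2Q_{uv}\Psi_1)\Big]. \tag{7}
$$

The coefficients of (4) depend on the population only through its traces. Moreover, lengthening a word by one letter costs a factor of order $\sqrt{n/N}$. We now turn these two facts into an estimate.

*The typical set.* Let $h=\max(\sqrt{n/N},N^{-2/5})$. For a unit vector $y$, the vector $Xy$ is Gaussian with covariance at most $I$, and $Ny^\top Ey$ is its centered squared norm. Bernstein's inequality and a $1/4$-net of the sphere give a constant $K_1$ such that

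$$
\mathbb P(\|E\|>K_1h)\le2e^{-N^{1/5}},\qquad\mathbb E\|E\|\le K\sqrt{n/N}. \tag{8}
$$

Since $N\ge q\ge A^2$, we can make $h$ as small as needed. Fix $G$ with $\|E\|\le K_1h\le b$. Then $bI\le G\le I$. In both models, $\|Q_w\|\le1$ and $0\le I-Q_a\le\gamma I$, where $\gamma=1-2b^2$.

*Strings.* Define the *fields*

$$
P_a=\frac{I-Q_a}\gamma,\qquad P_w=Q_w\quad(|w|\ge2).
$$

They have norm at most one, and $R_a=\sum_{m\ge0}\gamma^mP_a^m$. This series can be differentiated term by term.

A *loop* of length $\ell$ is an expression $\operatorname{tr}(P_{w_1}D_1\cdots P_{w_\ell}D_\ell)$ with constant real matrices $D_i$. A loop of length zero is a constant $\operatorname{tr}D$. A *string* $s$ is a finite product of loops in which all constant matrices have norm at most one, with at most one exception, for which we require only $\operatorname{tr}|D|\le1$.

Each string can be evaluated in either model, and its value lies in $[-1,1]$. Its length $|s|$ is its total number of fields. Its *excess* is $e(s)=\sum(|w_i|-1)$, summed over all its fields.

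Choose $\xi>1$ with $\xi\gamma<1$, and then $\ell_0\ge1$ with $(1+1/\ell_0)^2\le\sqrt\xi$. The sequence $\omega(\ell)=\xi^\ell(1+\ell/\ell_0)^{-2}$ satisfies

$$
\sqrt\xi\le\frac{\omega(\ell+1)}{\omega(\ell)}\le\xi,\qquad
\sum_{i=0}^\ell\omega(i)\omega(\ell-i)\le K\omega(\ell),\qquad
\omega(\ell+\ell')\le(1+\ell')^2\omega(\ell)\omega(\ell'). \tag{9}
$$

Let $L=N^{1/15}$ and $\rho=Mh$, where $M\ge1$ is a constant chosen below. We take $A$ large enough that $\rho\le1$. The *weight* of a string is

$$
\Omega(s)=\rho^{-e(s)}\prod_{\text{loops of }s}\omega(\text{length})\ \ge\ \xi^{|s|/2}.
$$

Suppose that $\Psi$ is a product of $\ell_1$ fields and constant matrices, multiplied by loops of total length at most $L$, with the constants normalized as above. By (6) and (7), $\mathcal J_v(\Psi)$ is a linear combination of strings whose excess is that of $\Psi$ plus $|v|$. The coefficients are the same in both models. By (9), the sum of their absolute values, each multiplied by the corresponding product of $\omega$'s, is at most

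$$
K\,\frac{n+\ell_1+L^3}N\;\omega(\ell_1)\prod_{\text{loops in }\Psi}\omega(\text{length}). \tag{10}
$$

The terms $n$ and $\ell_1$ come from the two parts of (6). The term $L^3$ comes from (7), and is absent when $\Psi$ contains no loop.

*Comparison of the two models.* Set

$$
U=\sup_s\frac{|\langle s\rangle-\langle s\rangle'|}{\Omega(s)}\le2,\qquad
\eta=\sup_v\rho^{\max(|v|-2,\,0)}|\Delta_v| .
$$

We claim that

$$
U\le K\big(\eta/N+\xi^{-L/2}\big). \tag{11}
$$

Strings of length zero contribute nothing to $U$, and strings longer than $L$ contribute at most $2\xi^{-L/2}$. Write any other string as $s=\operatorname{tr}(P_w\Psi)$, where $P_w$ belongs to a loop of length $\ell$ and $\Psi$ includes the other loops as scalar factors. The field $P_w$ is an affine function of $Q_w$ with slope of modulus at most $2$. Applying (4) and expanding $R_a$ produces three kinds of terms.

1. The first term replaces $Q_w$ by $\sum_a\tau_{aw}\Pi_a$ inside $P_w$. The result is a constant matrix of norm at most one. For $|w|=1$ this uses $4b^2\le\tau_{aw}\le1/4$. We obtain a single string, with coefficient one and weight at most $\xi^{-1/2}\Omega(s)$.

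2. The second term gives, for each $a$ and $m$, a string of excess $e(s)+1$ in which the selected loop has length $\ell+m$. Its coefficient is at most $2\gamma^m\|E\|$. Since $\xi\gamma<1$, the weighted sum of these terms is at most $K(h/\rho)\Omega(s)$.

3. The terms containing $\mathcal J$ give strings of excess $e(s)+2$. Apply (10) with $\ell_1=\ell-1$, and with $\ell_1=\ell+m$ and the extra factor $\gamma^m$. Since $(n+L^3)/N\le2h^2$, their weighted sum is at most $K(h/\rho)^2\Omega(s)$.

The primed equation is the same linear combination of strings, apart from two changes. The constant matrix in item 1 changes by at most $2\max_a|\Delta_{aw}|/N$. In item 2, $\Pi_aE$ changes by $\Pi_a\Delta_a/N$. We have $\|R'_a\|\le K$, $|\Delta_a|\le\eta$ and

$$
|\Delta_{aw}|\le\eta\rho^{1-|w|}\le\eta\,\Omega(s).
$$

The two changes therefore contribute at most $K\eta\,\Omega(s)/N$. Subtracting the equations gives

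$$
\frac{|\langle s\rangle-\langle s\rangle'|}{\Omega(s)}\le\Big(\xi^{-1/2}+\frac KM\Big)U+\frac{K\eta}N,
$$

where $K$ does not depend on $M$. Choose $M$ so that the bracket is smaller than one. This proves (11).

*The gradient.* Apply (5) with $\operatorname{tr}|H|\le1$, and expand $R_a$. The first term gives strings of excess zero, with weighted sum at most $K\|E\|$. The second gives strings of excess one. By (10) without $L^3$, their weighted sum is at most $Kn/(N\rho)\le K\sqrt{n/N}$.

Subtract the two models, allow for the change in $E$, and take the supremum over $H$. In operator norm, this gives

$$
\|\nabla_Gf\|\le K\max_a|\Delta_a|+K\big(\|E\|+\sqrt{n/N}\big)NU .
$$

Also $\nabla_Xf=2X\nabla_Gf/N$, so $|\nabla_Xf|\le2\sqrt{n/N}\,\|\nabla_Gf\|$ on the typical set. Outside that set, differentiating the Haar averages directly gives $|\nabla_Xf|\le K\|X\|_F$. Combining (3), (8) and (11), we obtain

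$$
d\le K\sqrt{\frac nN}\,\max_a|\Delta_a|+K\,\frac nN\,\eta+\frac KN .
$$

If $h=\sqrt{n/N}$, the first two terms are at most $K\|\Delta\|_{M\sqrt{n/N}}$. If $h=N^{-2/5}$, the same bound covers the words of length one and two, while the longer words contribute at most $Kh^2\rho N\le KN^{-1/5}$. Since $n/N=k/q$, this proves Theorem 1(b) for multiplicative noise. ∎

### D. Additive noise and weak signals

The remaining cases reduce to one integral. For symmetric matrices $B_a$ of norm at most one and symmetric $Y_a$, set

$$
F(\mathbf Y)=\log\int\exp\Big(\frac N2\sum_a\operatorname{Tr}Y_aO^\top B_aO\Big)dO .
$$

Define $F'$ from a second such tuple $\mathbf B'$. We always have $\|\nabla_{Y_a}(F-F')\|\le N$. Appendix C proves the following improvement.

**Lemma 3.** *There is $c_1=c_1(k)\in(0,1)$ such that, if $0<\rho\le1$ and $\max_a\|Y_a\|\le c_1\rho$, then*

$$
\|\nabla_{Y_a}(F-F')\|\le K\big(\|\Delta^B\|_\rho/\rho+1/N\big).
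$$

For additive noise, take $\mathbf B=\mathbf C$ and $Y_a=S_a/\sigma^2$. Then $f=F-F'$ up to a constant. Inequality (3), with $v=\sigma\sqrt{2/N}$, gives

$$
d\le\frac K\sigma\,\mathbb E\max_a\|\nabla_{Y_a}(F-F')\| .
$$

Outside an event of probability $Ke^{-cN}$, all $\|W_a\|\le3$. For $\sigma\ge4/c_1$, Lemma 3 then applies with $\rho=4/(c_1\sigma)$. Hence $d\le K\|\Delta\|_\rho+K/N$, which completes Theorem 1.

Applying this result to $(I-S_a)/\alpha$ proves the additive case of Theorem 2. In the multiplicative case, $f=F-F'$ up to a constant at $Y_a=-\alpha X_aX_a^\top/N$, so

$$
|\nabla_Xf|\le\frac{2\alpha}N\|X\|_F\max_a\|\nabla_{Y_a}(F-F')\| .
$$

Since $q\ge q_0$, there is a constant $K_2$ with $\|X\|^2\le K_2N$ outside an event of probability $2e^{-N}$. When this bound holds, $\|X\|_F\le KN$, and Lemma 3 applies with $\rho=K_2\alpha/c_1\le1$. Inequality (3) gives $d\le K\|\Delta^B\|_\rho+K/N$. ∎

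## III. Applications

All the statements in this section hold in both noise models. We say that an estimator has *accuracy* $\varepsilon$ if, for every $\mathbf C\in\mathcal M$, its error is at most $\varepsilon$ with probability at least $2/3$.

We use one observation repeatedly. If a rotation invariant quantity can be estimated with accuracy $\varepsilon$, then its values at two tuples with $d<1/3$ are at most $2\varepsilon$ apart.

### A. A universal estimator

Let $q\ge1$. Define $\hat{\mathbf C}$ as the first element of a fixed dense sequence in $\mathcal M$ such that

$$
|\operatorname{Tr}\hat C_w-\hat t_w|<(1024\,kq)^{|w|/2}
$$

for every word for which the right side is at most $2N$. If there is no such element, use the first element of the sequence. We make no claim about the cost of computing $\hat{\mathbf C}$.

By Lemma 1 and a union bound, the true tuple satisfies these constraints with probability at least $1-\sum_{j\ge1}16^{-j}=14/15$. Longer words are controlled by $|\Delta_w|\le2N$. On that event, therefore,

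$$
\Lambda(\hat{\mathbf C},\mathbf C)\le64\sqrt{kq}. \tag{12}
$$

**Corollary 1.** *There is $A_1=A_1(k,\kappa)$ such that the following holds for $N\ge A_1$ and $q\ge1$. Let $\Theta$ be any rotation invariant map from $\mathcal M$ to a metric space. Suppose that some estimator of $\Theta$ has accuracy $\varepsilon$ at a noise level $q'\ge A_1q$. Then $\Theta(\hat{\mathbf C})$ has accuracy $2\varepsilon$ at level $q$.*

*Proof.* By Theorem 1(b), any two tuples that satisfy (12) have
$$
d_{q'}\le64A\sqrt{k/A_1}+AN^{-1/5}<1/3
$$
when $A_1$ is large. Their values of $\Theta$ are thus at most $2\varepsilon$ apart. ∎

The estimator $\hat{\mathbf C}$ depends on neither $\Theta$ nor $\varepsilon$, and no continuity of $\Theta$ is required.

### B. Overlaps between the true eigenvectors

Take $k=2$, and let $(\mu_i,v_i)$ and $(\tilde\mu_j,\tilde v_j)$ be the eigenpairs of $C$ and $\tilde C$. The population counterpart of the overlap function of [1] is the probability measure

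$$
\pi=\frac1N\sum_{i,j}(v_i^\top\tilde v_j)^2\,\delta_{(\mu_i,\tilde\mu_j)} .
$$

**Corollary 2.** *Fix $q_0>0$. For $N$ large and $q_0\le q\le N$, the best accuracy for estimating $\pi$ in the Wasserstein distance $W_1$ is of order*

$$
\frac{\log(2+q)}{\log N},
$$

*with constants depending only on $\kappa$ and $q_0$. The lower bound holds even if both true spectra are revealed.*

*Upper bound.* By discarding observations or adding noise, we may assume $q\ge1$. The moments of $\pi$ are $N^{-1}\operatorname{Tr}C^i\tilde C^j$. By Jackson's theorem, a 1-Lipschitz function on $[0,1]^2$ that vanishes at the origin is within $K/m$ of a polynomial of degree at most $m$ in each variable. Expanding in Chebyshev polynomials shows that its coefficients have absolute sum at most $K^m$. On the event (12),

$$
W_1\big(\pi(\hat{\mathbf C}),\pi(\mathbf C)\big)\le K/m+(Kq)^m/N .
$$

Take $m=\lfloor c\log N/\log(2+q)\rfloor$, with $c$ so small that the last term is at most $N^{-1/2}$. If $m=0$, the claimed bound is trivial.

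*Lower bound.* Let $m\ge2$ with $2m^2\le N$. Take $2m$ equally spaced angles $\theta_0=0,\theta_1,\dots,\theta_{2m-1}$ on the circle, and put $x_i=(1+\cos\theta_i)/2$. Then $\sum_i(-1)^ix_i^j=0$ for $j<m$.

Let $\mathbf B$ be the diagonal pair with joint eigenvalues $(x_i,x_l)$ for $i+l$ even. Repeat each of them $\lfloor N/2m^2\rfloor$ times and complete with zeros. Define $\mathbf B'$ in the same way with $i+l$ odd. The individual spectra agree, and $\Delta^B_w=0$ for $|w|<2m$.

A node with $|\cos\theta_i|\le1/\sqrt2$ is at distance at least $c/m$ from every node of the opposite parity. A fixed fraction of the first joint spectrum is therefore at distance at least $c/m$ from the second. Hence their $W_1$ distance is at least $c/m$.

If $q\ge A^4$, take $C_a=\kappa^{-1}I+(1-\kappa^{-1})B_a$ and $m=\lceil4\log N/\log q\rceil$. Theorem 1 gives $d\le2Nq^{-m/2}+AN^{-1/5}\to0$. If $q_0\le q<A^4$, use Theorem 2 with $m=\lceil\log N\rceil$ and a fixed $\alpha\le1/(eA_0)$ small enough that both tuples lie in $\mathcal M$. Again $d\to0$. In both cases the map from $B_a$ to $C_a$ changes distances by bounded factors, which proves the claim. ∎

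### C. Stability beyond the mean squared overlaps

The mean squared sample overlaps depend on the true pair only through $\pi$. Indeed,
$$
\mathbb E\operatorname{Tr}g(S)\tilde g(\tilde S)=\operatorname{Tr}\big[\mathbb Eg(S)\,\mathbb E\tilde g(\tilde S)\big],
$$
and $\mathbb Eg(S)$ is a function of $C$ determined by its spectrum.

Other functions of the overlaps carry more information. Let $4$ divide $N$, let $\sigma_x,\sigma_z$ be the real Pauli matrices, and repeat the following blocks $N/4$ times:

$$
C=C'=\tfrac34I+\tfrac14\,\sigma_z\otimes I,\qquad
\tilde C=\tfrac34I+\tfrac14\,I\otimes\sigma_z,\qquad
\tilde C'=\tfrac34I+\tfrac14\,\sigma_x\otimes I .
$$

The first pair has a common eigenbasis and the second does not. They have the same $\pi$, and hence the same mean squared overlaps at every sample size. All traces of length at most three agree, while $|\Delta_{1212}|=N/128$. Thus $\Lambda\asymp N^{1/4}$, and Theorem 1 shows that $T\asymp\sqrt N$ observations are necessary and sufficient to distinguish them.

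We can describe in general which quantities are accessible with polynomially fewer observations than variables. Write
$$
\|\mathbf C-\mathbf C'\|_2^2=N^{-1}\sum_a\operatorname{Tr}(C_a-C'_a)^2 .
$$

**Corollary 3.** *Let $\Theta_N:\mathcal M\to\mathbb R$ be rotation invariant and 1-Lipschitz for $\|\cdot\|_2$. The following are equivalent.*

*(i) For each $\varepsilon>0$ there is $\delta\in(0,1)$ such that, for all large $N$, $\Theta_N$ can be estimated with accuracy $\varepsilon$ when $T=\lfloor N^{1-\delta}\rfloor$ (or $\sigma^2=N^\delta$).*

*(ii) Along any sequence of dimensions tending to infinity, $\Theta_N(\mathbf C)-\Theta_N(\mathbf C')\to0$ whenever $\Delta_w/N\to0$ for every word $w$.*

Condition (ii) is asymptotic continuity with respect to the joint distribution of free probability.

*Proof.* Assume (ii) and fix $\varepsilon$. There must be an $m\ge2$ such that, for $N\ge m$, the bounds $|\Delta_w|\le N/m$ for $|w|\le m$ force the two values of $\Theta_N$ to be within $\varepsilon$. Otherwise, counterexamples for increasing $m$ would contradict (ii). With $\delta=1/m$, the event (12) implies these bounds for large $N$. This gives (i).

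Conversely, suppose that all $\Delta_w/N\to0$ along a sequence on which the values of $\Theta_N$ differ by at least $4\varepsilon$. Pass to a subsequence on which all normalized traces converge. Fix $\delta\in(0,1)$, an integer $m>2/\delta$, and $t\in(0,1)$ with $\sqrt{2kt}\le\varepsilon/2$.

Compress both tuples to a uniformly random subspace of dimension $\lceil(1-t)N\rceil$. A Haar projection is asymptotically free from any bounded deterministic family with convergent normalized traces [17]. The normalized traces of the two compressions therefore have the same limits in probability. We may thus fix subspaces for which their trace differences are $o(N)$ for $|w|\le m$.

Consider the linear span of all vectors $(\Delta_w)_{|w|\le m}$ arising from two tuples in $\mathcal M$ of any common dimension. It has a finite basis consisting of such vectors. The difference vector of our compressions has coordinates $o(N)$ in this basis. Round these coordinates to integers. Append that many copies of each basis pair as diagonal blocks, one member to each compression, ordered so as to cancel the difference. This uses $o(N)$ dimensions. Fill the remaining dimensions with the identity.

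The new tuples belong to $\mathcal M$ and satisfy $\Delta_w=O(1)$ for $|w|\le m$. Each matrix has changed by a matrix of rank at most $2tN$ and norm at most one, so the values of $\Theta_N$ still differ by at least $3\varepsilon$. Yet for $q\ge N^\delta$, Theorem 1 gives

$$
d\le O(q^{-1/2})+2N(A^2/q)^{m/2}+AN^{-1/5}\to0 .
$$

Since $\delta$ was arbitrary, (i) fails. ∎

For one matrix, (ii) always holds, because the moments determine the limiting spectrum. For two matrices there are differences that stay invisible at any fixed noise level.

**Corollary 4.** *Let $k=2$ and $q_0>0$. There are $\varepsilon>0$ and, for all large $N$, pairs $\mathbf C,\mathbf C'\in\mathcal M$ such that*

$$
\min_O\|\mathbf C'-O\mathbf CO^\top\|_2\ge\varepsilon,\qquad\sup_{q\ge q_0}d_q(\mathbf C,\mathbf C')\to0 .
$$

*Proof.* Draw $B_a=I/2+W_a/6$, and let $\mathbf B'$ be an independent copy. Call a pair admissible if $0\le B_a\le I$. This has probability tending to one.

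Classify admissible pairs by rounding $\operatorname{Tr}B_w$ down to a multiple of $1/N$, for all $|w|\le\log_2N$. There are at most $(3N^2)^{2N}$ classes. By the Cauchy–Schwarz inequality, both draws are admissible and in the same class with probability at least $\frac14(3N^2)^{-2N}$.

The group $O(N)$ has an $\varepsilon_1$-net in operator norm with at most $(K/\varepsilon_1)^{N(N-1)/2}$ elements [18]. By a volume bound, the Gaussian pair $\mathbf B'$ falls in a given $\|\cdot\|_2$-ball of radius $4\varepsilon_1$ with probability at most $(K\varepsilon_1)^{N(N+1)}$. For a small fixed $\varepsilon_1$, it is therefore within $\varepsilon_1$ of the orbit of a given admissible pair with probability at most $e^{-N^2}$.

Consequently, some class contains two pairs whose orbits are $\varepsilon_1$ apart. They satisfy $\|\Delta^B\|_{1/4}\le2/N$. Apply Theorem 2 with a small fixed $\alpha\le1/(4A_0)$. The map from $\mathbf B$ to $\mathbf C$ commutes with rotations and has a Lipschitz inverse, so the orbits remain separated. ∎

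## IV. Conclusion

For Gaussian noise above a constant level, the information in sample eigenvalues and overlaps is described, within constant factors, by the mixed traces of the true matrices. Mean squared overlaps access the traces $\operatorname{Tr}C^i\tilde C^j$. Longer alternating products supply the rest, and one estimator built from them competes with every other method.

Our constants are not sharp. For small $q$, the upper bound on $d$ is proved only near the identity. Unequal sample sizes and heavy tails, both relevant to financial data, are not treated here.

## Appendix A: Variance of the trace estimators

Let $w=a_1\cdots a_j$. The hypothesis of Lemma 1 implies $N\ge8j^2$. In the multiplicative model it also implies $T\ge2j$ when $j\ge2$.

Following [4], let $\hat t_w$ be the average of
$$
\operatorname{Tr}\big(x_{t_1}x_{t_1}^\top\cdots x_{t_j}x_{t_j}^\top\big)
$$
over distinct columns, with $x_{t_i}$ taken from sample $a_i$. This statistic is invariant and unbiased.

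Its second moment involves two cycles of length $j$. By Wick's formula, a column common to both is either contracted within each cycle, or joins the two cycles with one of two orientations. The terms with no joining add up to the squared mean. The variance is therefore a sum over *gluings*, that is, oriented matchings between $r\ge1$ positions of the first cycle and $r$ positions of the second.

The matched positions carry equal columns with probability at most $(T-j+1)^{-r}\le(2/T)^r$. Cutting at these positions leaves $r$ arcs in each cycle. The gluing joins them into $r-g$ closed curves, for some $g\ge0$. Each curve contributes a trace of modulus at most $N$.

Call an arc of the first cycle *simple* if its curve contains no other arc of that cycle. At least $r-2g$ arcs are simple. Given the two sets of positions, we encode a gluing as follows. Specify the simple arcs, in at most $2^r$ ways, and the image of the initial end of the first arc, in at most $2r$ ways. Then go around the cycle. The image of the final end of a simple arc is forced, and for any other arc there are at most $2r$ choices. The image of the initial end of the next arc is always forced.

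There are thus at most $2^r(2r)^{2g+1}$ such gluings. Using $4r^2/N\le1/2$, we get

$$
\operatorname{Var}\hat t_w\le\sum_{r=1}^j\binom jr^2\Big(\frac2T\Big)^r\sum_{g\ge0}2^r(2r)^{2g+1}N^{r-g}\le4j(16q)^j\le(64q)^j .
$$

For additive noise, let $\hat t_w$ be the average of $\operatorname{Tr}\prod_l(S_{a_l}+\mathrm i\sigma V_{a_l})$ over auxiliary independent GOE matrices $V_a$. Wick contractions inside one trace cancel, so this real invariant statistic is unbiased. Contractions between two copies give the same gluings, with $\sigma^2/N$ in place of $2/T$. The same bound follows. ∎

## Appendix B: Loop equations given the Gram matrix

For a smooth vector field $V(X)$, put $\mathcal DV=\operatorname{div}V+V\cdot\nabla\log\varphi$. Here $\nabla\log\varphi=-\sum_aC_a^{-1}X\Pi_a$. Direct differentiation gives

$$
\frac1{nN}\mathcal D\big(C_{aw}X\Psi\Pi_a\big)=\operatorname{tr}\big[(\tau_{aw}I-Q_w)\Psi\Pi_a\big]+\mathcal J_{aw}(\Psi\Pi_a). \tag{13}
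$$

This also holds for the empty word, with $Q_\emptyset=G$. If $\chi$ is smooth and compactly supported in the positive definite cone, the divergence theorem gives

$$
\mathbb E\big[\chi(G)\,\mathcal DV+V\cdot\nabla_X\chi(G)\big]=0. \tag{14}
$$

First take
$$
V=\sum_a\big(C_{aw}X-C_aXR_aQ_{aw}\big)\Psi\Pi_a .
$$
Then $X^\top V=0$, so $V$ does not move $G$. Equation (14) yields $\langle\mathcal DV\rangle=0$ for almost every $G$, and by continuity for every $G>0$. Substituting (13) gives (4).

Next take $V=\sum_aC_aXR_aH\Pi_a$. Then $X^\top V=NH$, so the derivative of $G$ along $V$ is $2H$. Integrating (14) by parts in $G$ gives $\langle\mathcal DV\rangle=2\partial_H\log p$. Together with (13), this is (5).

Finally,

$$
\frac{\partial Q_u}{\partial X_{it}}=\frac1N\big(e_te_i^\top C_uX+X^\top C_ue_ie_t^\top\big).
$$

Insert this in the definition of $\mathcal J_v$. In both (6) and (7), the first summand produces the term containing $Q_{\bar vu}$, and the second produces the term containing $Q_{uv}$. ∎

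## Appendix C: Loop equations on the orthogonal group

In this appendix $\operatorname{tr}=N^{-1}\operatorname{Tr}$, the fields are $Q_w=O^\top B_wO$, and $\langle\cdot\rangle$ is the average under the tilted Haar measure that defines $F$. Loops and strings are defined as in Section II C.

Write a string of positive length as $s=s_0\operatorname{tr}\Psi$. Here $\Psi=Q_wD_1\cdots$ contains $\ell$ fields, and $s_0$ is the product of the other loops.

Let $\Xi=e_ie_j^\top-e_je_i^\top$. Along $O\mapsto Oe^{t\Xi}$, the derivative of $Q_u$ is $[Q_u,\Xi]$. Differentiate $\Psi_{ij}s_0$ times the exponential weight, integrate against Haar measure, and sum over $i,j$. After division by $N^2$, we find that the following expression has zero average:

$$
\begin{aligned}
&s_0\sum_{\Psi=\Psi_1Q_u\Psi_2}\Big[\operatorname{tr}(\Psi_1Q_u)\operatorname{tr}\Psi_2-\operatorname{tr}\Psi_1\operatorname{tr}(Q_u\Psi_2)\Big]\\
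&+\frac{s_0}N\sum_{\Psi=\Psi_1Q_u\Psi_2}\operatorname{tr}\big(\Psi_1^\top Q_u\Psi_2-Q_u^\top\Psi_1^\top\Psi_2\big)\\
&+\frac1{N^2}\sum_{s_0=s_1\operatorname{tr}(Q_u\Psi_2)}s_1\operatorname{tr}\big((\Psi-\Psi^\top)[\Psi_2,Q_u]\big)\\
&+\frac{s_0}2\sum_a\operatorname{tr}\big((\Psi-\Psi^\top)[Y_a,Q_a]\big).
\end{aligned} \tag{15}
$$

In the first line, the first field contributes $\operatorname{tr}(B_w)\,s_0\operatorname{tr}\Psi_2-s$. We use (15) to solve for $\langle s\rangle$. For the $i$-th field, with $i\ge2$, the fields $Q_u$ and $Q_w$ are cyclically adjacent in $\operatorname{tr}(\Psi_1Q_u)$ and merge into $Q_{uw}$. The two products in that line then have loop lengths $(i-1,\ell-i)$ and $(i-1,\ell-i+1)$.

Take $\beta=1/120$, $\omega(0)=1$ and $\omega(\ell)=\beta^{1-2\ell}/\ell^2$. For $\ell,\ell'\ge1$,

$$
\omega(\ell-1)\le\beta\,\omega(\ell),\qquad
\sum_{i=1}^{\ell-1}\omega(i)\omega(\ell-i)\le14\beta\,\omega(\ell),\qquad
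\omega(\ell+\ell')\le\frac{\ell'^2}\beta\,\omega(\ell)\omega(\ell').
$$

Give a string the weight $\Omega(s)=\rho^{-\sum|w_i|}\prod\omega(\text{length})$, and let $L=c_1\sqrt N$. Only the last line of (15) increases $\sum|w_i|$, and it does so by one. For $1\le|s|\le L$, the weighted sum of all terms other than $-s$ is therefore at most

$$
\Big(30\beta+\frac{2L}N+\frac{4L^3}{\beta N^2}+\frac{2kc_1}{\beta^2}\Big)\Omega(s)\le\frac12\,\Omega(s),
$$

provided $c_1$ is small. The four summands correspond to the four lines of (15).

The only coefficient that depends on the model is $\operatorname{tr}B_w$. Its change contributes at most $|\Delta^B_w|/N\le\|\Delta^B\|_\rho\,\Omega(s)/N$. Strings longer than $L$ have $1/\Omega(s)\le\rho\beta^L$. Subtracting the two equations, as in the proof of (11), gives

$$
\sup_s\frac{|\langle s\rangle-\langle s\rangle'|}{\Omega(s)}\le\frac{2\|\Delta^B\|_\rho}N+2\rho\beta^L .
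$$

Apply this to $s=\operatorname{tr}Q_aH$ with $\operatorname{tr}|H|\le1$, whose weight is $1/(\beta\rho)$. Since $\nabla_{Y_a}F=\frac N2\langle Q_a\rangle$ and $N\beta^L\le K/N$, Lemma 3 follows. ∎
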